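# Minimax Estimation of State-Varying Factor Models of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately factor loadings can be estimated when they are functions of a recurrent state and the idiosyncratic covariance matrix is unknown and unstructured. Principal component estimators have a bias of the order of the noise-to-signal ratio $\omega$, which is of order $1/N$ in an approximate factor model. We show that the variation of the loadings can remove this bias. We measure the variation by a number $\kappa$ and find a threshold at $\kappa\asymp\omega$. For loadings of smoothness $\beta\ge1$, the minimax squared error is $T^{-2\beta/(2\beta+1)}+\omega^2$ below the threshold and $T^{-2\beta/(2\beta+1)}+\min\{\omega^2,\omega/(\kappa^2T)\}$ above it. One estimator attains both rates without knowing $\kappa$. For Lipschitz loadings, the rate above the threshold is $T^{-2/3}$ for every $N$. If $\kappa$ is also bounded away from zero, the loading estimates are asymptotically normal with no condition on the relative size of $N$ and $T$.

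## 1 Introduction

The exposure of asset prices and macroeconomic series to common factors changes with economic conditions. Pelger and Xiong (2022) model this by letting the loadings depend on an observed recurrent state. They estimate the loadings by principal component analysis (PCA) of kernel-weighted data with bandwidth $h$. For Lipschitz loadings, their Theorem 1 bounds the average squared error by $O_p(1/N+1/(Th))$, which under their bandwidth condition is at best $1/N+T^{-2/3}$. Their Theorem 3 gives asymptotic normality if $Th^3\to0$ and $\sqrt{Th}/N\to0$.

A sharper analysis of PCA cannot remove the dependence on $N$. PCA confuses part of the idiosyncratic covariance with the factor structure, and this bias does not shrink with $T$. It matters in long panels of moderate width, such as yield curves, and when the errors are strongly correlated across units.

This paper shows that the bias is avoidable in a state-varying model, and by how much. If the errors are stationary and independent of the state, their covariance matrix is the same in all states. A direction that is hidden by the factors in one state may be free of them in another, so the covariance can be learned where it is visible.

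We obtain three results. Theorem 1 gives the risk of a new estimator as a function of the sample size, the noise-to-signal ratio and the variation of the loading space. In an approximate factor model with Lipschitz loadings, a variation of order $1/N$ already removes $N$ from the rate. Theorem 2 gives matching lower bounds and shows that the order of the threshold is exact. Theorem 3 gives asymptotic normality without the condition $\sqrt{Th}/N\to0$, and it covers fixed $N$. Compared with Pelger and Xiong, we assume less about cross-sectional correlation and more about the time dimension. Section 4 states the differences.

The closest results concern PCA and its corrections. With constant loadings and strong factors, Bai and Ng (2023, Proposition 2) obtain the squared error $1/T+1/N^2$, and Bai (2003) obtains normality if $\sqrt T/N\to0$. Choi and Yuan (2024) and Fan, Yan and Zheng (2024) treat weak factors, and Su and Wang (2017) treat loadings that drift with time. The bias can be removed if the idiosyncratic covariance is diagonal (Zhang, Cai and Wu, 2022), or if factors and errors differ in their serial correlation (Lam and Yao, 2012; Lyu and Yuan, 2025). We go below $1/N^2$ with neither type of structure.

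The idea that a moving signal can be separated from fixed noise appears in the covariance differencing method of Paulraj and Kailath (1986). It is related to identification through heteroskedasticity (Sentana and Fiorentini, 2001). Shi and Kontar (2024) and Yang and Ma (2025) use the misalignment of group-specific subspaces to recover a shared low-rank component. Our shared component has full rank, and misalignment is no longer sufficient. Our estimator borrows the alternation between signal and noise from Zhang, Cai and Wu (2022), orthogonal moments with sample splitting from Chernozhukov et al. (2018), and fresh data in each iteration from Jain, Netrapalli and Sanghavi (2013). Polynomial smoothing of second moments before PCA is used by Hu and Yao (2022). To our knowledge, the threshold and the minimax rate are new.

## 2 Model Overview

### 2.1 Setup

We observe a scalar state $S_t$ and a vector $X_t\in\mathbb R^N$ with

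$$X_t=\Lambda(S_t)F_t+e_t,\qquad t=1,\dots,T.$$

The number of factors $r<N$ is known, and $\Lambda(s)$ has rows $\Lambda_i(s)^\top$. We keep only the dates at which the state lies in a compact interval of interest, and we rescale this interval to $[0,1]$. All expectations are conditional on the path of the state.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Let $\Sigma_e=\mathbb E[e_te_t^\top]$ and

$$Y_t=X_t/\sqrt N,\qquad L(s)=\Lambda(s)/\sqrt N,\qquad \eta_t=e_t/\sqrt N,\qquad \Psi=\Sigma_e/N .$$

The noise-to-signal ratio $\omega>0$ is a known upper bound on $\|\Psi\|_{\rm op}$. Under weak cross-sectional dependence, $\omega$ is of order $1/N$.

Loadings are identified only up to rotation, so the target is the orthogonal projector $P(s)$ onto the column space of $\Lambda(s)$. For any projector we write $P^\perp=I-P$. If $\hat U$ is an orthonormal basis for the range of a rank-$r$ projector $\hat P$, then

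$$\min_{H}\frac1N\big\|\sqrt N\hat U-\Lambda(s)H\big\|^2=\frac12\|\hat P-P(s)\|^2 .$$

Hence $\|\hat P-P(s)\|^2$ is, up to a factor of two, the usual average squared error of the loadings after rotation.

### 2.2 Estimation Problem

Under the assumptions below, $\mathbb E[Y_tY_t^\top]=\Sigma(S_t)$, where

$$\Sigma(s)=L(s)L(s)^\top+\Psi .$$

Let $\tilde P$ project onto the leading eigenvectors of any symmetric estimate $\tilde\Sigma$ of $\Sigma(s)$. Since $\tilde P^\perp\tilde\Sigma\tilde P=0$ and $P^\perp\Sigma P=P^\perp\Psi P$,

$$\|P^\perp\Psi P\|\le\|\tilde\Sigma-\Sigma\|+2\|\Sigma\|_{\rm op}\|\tilde P-P\| .$$

The left side can be of order $\omega$. In that case PCA has an error of order $\omega$, however well the second moments are estimated.

Our correction uses the moment condition

$$\mathbb E\big[P^\perp(S_t)(Y_tY_t^\top-\Psi)P^\perp(S_t)\big]=0. \tag{1}$$

It is linear in $\Psi$, and an error in $P$ affects it only at second order.

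### 2.3 Identification

For a symmetric matrix $D$, let

$$q(D)^2=\int_0^1\|P^\perp(s)DP^\perp(s)\|^2\,ds .$$

The *variation* $\kappa=\kappa(\Lambda)\in[0,1]$ is the largest number such that

$$\kappa\,\sup_s\|P^\perp(s)D\|\le q(D)\quad\text{for all symmetric }D. \tag{2}$$

The right side measures how visible a change $D$ in $\Psi$ is through (1). The supremum on the left bounds its effect on the loading space.

To see why $\kappa$ should be compared with $\omega$, suppose that two models $(L,\Psi)$ and $(L',\Psi')$ satisfy our assumptions and give the same function $\Sigma(\cdot)$. Put $D=\Psi-\Psi'=L'L'^\top-LL^\top$ and $d=\sup_s\|P'(s)-P(s)\|$. The matrix $P^\perp D=P^\perp L'L'^\top$ has rank at most $r$, so $d\lesssim\sup_s\|P^\perp D\|\lesssim\omega$. Also $q(D)\lesssim d^2$. Then (2) gives $\kappa d\lesssim d^2\lesssim\omega d$. Hence $d=0$ once $\kappa/\omega$ exceeds a constant.

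The following examples are verified in Appendix A.

1. If $[L(s_1),L(s_2),L(s_3)]$ has rank $3r$ and smallest singular value $\sigma$ for some three states, then $\kappa\gtrsim\sigma^{5/2}$. Thus $\kappa$ is bounded away from zero for polynomial loadings of degree at least two whose stacked coefficient matrix has all singular values of order $\sqrt N$.
2. Let $u_1,v_1,\dots,u_r,v_r$ be orthonormal and $0<\theta\le1$. The matrix $L^\theta(s)$ with columns $u_j+\theta s^jv_j$ has $\kappa\asymp\theta$. Here $\kappa$ is of the order of the angle through which the loadings turn.
3. If a nonzero vector lies in every loading space, then $\kappa=0$. The same holds for $L(s)=A+sB$ with $r\ge2$ and $[A,B]$ of rank $2r$, although these spaces are misaligned.

## 3 Estimation

Let $\beta\ge1$ be the smoothness of the loadings and $\ell=\lceil\beta\rceil-1$. Given a set of dates $J$, an interval $I$ and $s\in I$, we define *polynomial weights* $w_t(s)$ as follows: $\sum_tw_t(s)y_t$ is the value at $s$ of the least squares polynomial of degree $\ell$ fitted to the points $(S_t,y_t)$ with $t\in J$ and $S_t\in I$.

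Let $K=\lceil(\log_2T)/5\rceil$. Take successive blocks of dates $J_0,\dots,J_K$, separated by gaps of $\lceil\sqrt T\rceil$ dates. Their sizes are $|J_0|=\lfloor T/4\rfloor$ and $|J_k|=n_k=\lfloor2^{k-K-2}T\rfloor$. For large $T$ the blocks fit into the sample, and each has at least $T^{3/4}$ dates.

**Initial step.** Divide $[0,1]$ into $\lceil T^{1/(2\beta+1)}\rceil$ equal intervals. With the weights for $J_0$ and the interval containing $s$, set

$$\hat\Sigma(s)=\sum_tw_t(s)Y_tY_t^\top .$$

Let $\hat P_0(s)$ project onto the eigenvectors of its $r$ largest eigenvalues.

**Correction steps.** For $k=1,\dots,K$:

1. Solve the linear least squares problem
$$\hat\Psi_k\in\arg\min_{B=B^\top}\sum_{t\in J_k}\big\|\hat P_{k-1}^\perp(S_t)(Y_tY_t^\top-B)\hat P_{k-1}^\perp(S_t)\big\|^2 . \tag{3}$$
2. Let $\hat\Gamma_k(s)$ be $\hat P_{k-1}^\perp(s)\hat\Psi_k\hat P_{k-1}(s)$, scaled down if necessary to have norm $\sqrt r\,\omega$.
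3. Let $\hat P_k(s)$ project onto the eigenvectors of the $r$ largest eigenvalues of $\hat\Sigma(s)-\hat\Gamma_k(s)-\hat\Gamma_k(s)^\top$.

The estimator is $\hat P=\hat P_K$. The scaling in step 2 protects it when (3) is ill-conditioned, so $\kappa$ need not be known.

**Individual loadings.** Let $\hat U$ be an orthonormal basis for the range of $\hat P(s)$. With the weights for the full sample and an interval of length $h$ containing $s$, set

$$\hat\Lambda_i(s)=\hat U^\top\Big(\sum_{t=1}^Tw_t(s)Y_tX_{it}-\hat\psi_i\Big),\qquad \hat\psi_i=\Big(\sum_{t=1}^T\hat P^\perp(S_t)\Big)^{-1}\sum_{t=1}^T\hat P^\perp(S_t)Y_tX_{it}. \tag{4}$$

The vector $\hat\psi_i$ estimates $\psi_i=\mathbb E[\eta_te_{it}]$. A generalized inverse is used if needed.

## 4 Assumptions

Let $M\ge1$ be fixed. Constants $c$ and $C$, and those hidden in $\lesssim$, depend only on $(r,\beta,M)$.

**Assumption 1 (State).** For every block $J$ of at least $T^{3/4}$ consecutive dates and every interval $I\subset[0,1]$ of length $|I|\ge T^{-1/2}$,

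$$|J||I|/M\le\#\{t\in J:S_t\in I\}\le M|J||I| .$$

This is a quantitative form of recurrence. It holds with probability tending to one for a stationary, geometrically absolutely regular state whose density is bounded above and away from zero.

**Assumption 2 (Loadings).** The entries of $\Lambda(\cdot)$ and their first $\ell$ derivatives are bounded by $M$. The $\ell$-th derivatives are $(\beta-\ell)$-Hölder with constant $M$. For all $s$, $L(s)^\top L(s)\succeq I_r/M$.

The case $\beta=1$ is the Lipschitz case of Pelger and Xiong. The assumption implies $\|P(s)-P(s')\|\lesssim|s-s'|$. Eigenvalues need not be distinct.

**Assumption 3 (Factors and Errors).** For all $i$ and $t$:

1. $\mathbb E[F_tF_t^\top]=I_r$, $\mathbb E[F_te_t^\top]=0$ and $\mathbb E[e_te_t^\top]=\Sigma_e$, with $\|\Sigma_e\|_{\rm op}\le N\omega$.
2. $\mathbb E\|F_t\|^8\le M$ and $\mathbb E[e_{it}^8]\le M$.
3. $\operatorname{Var}(e_t^\top Ge_t)\le M\|\Sigma_e^{1/2}G\Sigma_e^{1/2}\|^2$ for all symmetric $G$.

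The normalization of the factors corresponds to the identification assumption of Pelger and Xiong. They also take the errors to be independent of the state. We add that $\Sigma_e$ does not change with $t$, which is essential for (3). In return, $\Sigma_e$ may be dense and its norm may diverge. Part 3 holds if $e_t$ is any linear transformation of independent standardized variables with bounded fourth moments.

**Assumption 4 (Serial Dependence).** Consider the past $(F_u,e_u)_{u\le t}$ and the future $(F_u,e_u)_{u\ge t+k}$. Let $\rho(k)$ be their maximal correlation, and let $\tau(k)$ be the total variation distance between their joint law and the product of their laws, both maximized over $t$. Then $\sum_{k\ge1}\rho(k)^{1/2}\le M$ and $\tau(\lceil\sqrt T\rceil)\le M/T$.

This mixing condition replaces the high-level moment conditions and central limit theorems that Pelger and Xiong assume. It holds for every $N$ under dependence of bounded order. It also holds for a Gaussian first-order autoregression with a common coefficient if $N$ is at most polynomial in $T$.

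## 5 Asymptotic Results

Let $\varepsilon_T=T^{-\beta/(2\beta+1)}$.

**Theorem 1 (Rate of Convergence of Estimated Loadings).** *Under Assumptions 1–4, there are constants $C$, $C_1$ and $T_0$ such that for all $N>r$ and $T\ge T_0$,*

$$\sup_{s\in[0,1]}\mathbb E\|\hat P(s)-P(s)\|^2\le CR,\qquad R=\begin{cases}\varepsilon_T^2+\omega^2,&\kappa<C_1\omega,\\[4pt] \varepsilon_T^2+\min\Big\{\omega^2,\dfrac{\omega}{\kappa^2T}\Big\},&\kappa\ge C_1\omega .\end{cases}$$

*In particular, $R\lesssim T^{-2/3}$ if $\beta=1$ and $\kappa\ge C_1\omega$.*

For Lipschitz loadings and $\omega\asymp1/N$, the squared errors compare as follows.

| Result | Squared error |
|---|---|
| Pelger and Xiong (2022, Theorem 1), at best | $T^{-2/3}+N^{-1}$ |
| Theorem 1, any $\kappa$ | $T^{-2/3}+N^{-2}$ |
| Theorem 1, $\kappa\ge C_1\omega$ | $T^{-2/3}$ |

By Section 2.2, PCA cannot attain the last line uniformly when $N\ll T^{1/3}$. If $\kappa$ is bounded away from zero, the theorem also allows $\omega$ to be a small constant. This covers a fixed, sufficiently large $N$, and it covers errors with $\|\Sigma_e\|_{\rm op}$ proportional to $N$. PCA is in general inconsistent in both cases, while $\hat P$ converges at the rate $\varepsilon_T$.

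For $\beta>1$ there is an intermediate regime. With $\beta=2$, $\omega=T^{-1/4}$ and $\kappa=C_1\omega$, the rate is $T^{-3/4}$. This lies strictly between $\varepsilon_T^2=T^{-4/5}$ and $\omega^2=T^{-1/2}$.

The bound carries over to the common component. At $s=S_t$ we have $\hat PY_t-LF_t=P\eta_t+(\hat P-P)Y_t$, and therefore

$$N^{-1}\|\hat P(S_t)X_t-\Lambda(S_t)F_t\|^2=O_p(\omega+R).$$

Next we show that Theorem 1 cannot be improved. Fix a state path that satisfies Assumption 1. Let $\mathcal M(\omega,\underline\kappa)$ be the class of models that satisfy Assumptions 2–4 and have $\kappa\ge\underline\kappa$.

**Theorem 2 (Minimax Lower Bound).** *Let $M$ be large enough in terms of $(r,\beta)$. There are $c,c_1,\kappa_0>0$ such that for $1/N\le\omega\le1/(4r)$, $0\le\underline\kappa\le\kappa_0$ and every $s\in[0,1]$,*

$$\inf_{\tilde P}\sup_{\mathcal M(\omega,\underline\kappa)}\mathbb E\|\tilde P-P(s)\|^2\ge c\begin{cases}\varepsilon_T^2+\omega^2,&\underline\kappa\le c_1\omega,\\[4pt] \varepsilon_T^2+\min\Big\{\omega^2,\dfrac{\omega}{\underline\kappa^2T}\Big\},&\underline\kappa>c_1\omega .\end{cases}$$

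*The infimum is over all estimators.*

The two theorems match, without logarithmic factors, outside the band $c_1\omega<\underline\kappa<C_1\omega$. They determine the order of the threshold but not its constant. Below the threshold the obstruction is exact: the class contains two models with the same distribution whose loading spaces are of order $\omega$ apart.

The condition $\kappa>0$ is also necessary locally, at each fixed model.

**Proposition 1 (Necessity of Variation).** *Fix $N$, a positive definite $\Sigma_e$, and loadings that satisfy Assumption 2 and have $\kappa=0$. Let the data be Gaussian and serially independent. There are a state $s$ and models converging to this one, in Hölder norm for the loadings, with the following property. For large $T$, every estimator of $P(s)$ has squared risk at least $c'T^{-1/2}$ under the fixed model or under the $T$-th model. Here $c'>0$ depends on the fixed model.*

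Since $\varepsilon_T^2\le T^{-2/3}$, the nonparametric rate is not attainable uniformly near such a model.

For inference, fix $i$ and $s$, take the weights from (4), and define

$$H=\hat U^\top\sum_tw_t(s)Y_tF_t^\top,\qquad \bar F_t=F_t+\big(\Lambda(s)^\top\Lambda(s)\big)^{-1}\Lambda(s)^\top e_t,$$

$$\Phi_i=Th\operatorname{Var}\Big(\sum_tw_t(s)\bar F_te_{it}\Big).$$

The rotation $H$ is the same for all units.

**Theorem 3 (Limiting Distribution of Estimated Loadings).** *Let Assumptions 1–4 hold as $T\to\infty$, with $N$ fixed or varying with $T$. Suppose that $h\sqrt T\to\infty$, that $ThR/\kappa^4\to0$, and that the eigenvalues of $\Phi_i$ are bounded away from zero. Then*

$$\sqrt{Th}\;\Phi_i^{-1/2}\big(H^{-1}\hat\Lambda_i(s)-\Lambda_i(s)\big)\xrightarrow{d}N(0,I_r).$$

*If $\|\Sigma_e\|_{\rm op}/N\to0$, then $\bar F_t$ can be replaced by $F_t$ in $\Phi_i$.*

If $\kappa$ is bounded away from zero and $\kappa\ge C_1\omega$, the condition $ThR/\kappa^4\to0$ reduces to $Th^{2\beta+1}\to0$. For $\beta=1$ this is the undersmoothing condition of Pelger and Xiong, and their condition $\sqrt{Th}/N\to0$ is not needed. In an approximate factor model, the variance is that of a local regression on the true factors whenever $N\to\infty$, however slowly.

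## 6 Conclusion

State dependence makes the estimation of loadings a nonparametric problem, but it also reveals the idiosyncratic covariance matrix. The second effect sets in when the variation of the loading space exceeds a multiple of the noise-to-signal ratio. We derived the resulting minimax rate, an estimator that attains it, and a limiting distribution that does not require a growing cross-section. The constant in the threshold and adaptation to unknown $\beta$ and $\omega$ remain open.

---

# Appendix

## A Additional Theoretical Results

### A.1 Properties of the Variation

**Lemma 1.** *Let $\kappa>0$ and let $D$ be symmetric.*

1. *$\int_0^1P^\perp(s)\,ds\succeq(\kappa^2/4)I$ and $\|D\|\le2q(D)/\kappa^2$.*
2. *If $\tilde P$ is a projector with $\|\tilde P-P(s)\|\le d$, then*
$$\|\tilde P^\perp D\|\le\Big(1+\frac{2d}\kappa\Big)\frac{q(D)}\kappa,\qquad \|\tilde P^\perp D\tilde P^\perp-P^\perp(s)DP^\perp(s)\|\le2\Big(\frac d\kappa+\frac{d^2}{\kappa^2}\Big)q(D).$$
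*Hence loadings with $\sup_s\|P'(s)-P(s)\|\le\kappa/10$ have variation at least $\kappa/2$.*
3. *If $\|A\|_{\rm op}\le2$ and $\|A^{-1}\|_{\rm op}\le2$, then $\kappa(A\Lambda)\ge\kappa(\Lambda)/16$.*

*Proof.* 1. Take unit vectors $u$ and $a$ with $P(0)a=0$, and let $D_u=au^\top+ua^\top$. Then $\|P^\perp(0)D_u\|\ge\|a^\top D_u\|\ge1$. By (2),

$$\kappa^2\le q(D_u)^2\le4\int\|P^\perp(s)u\|^2ds. \tag{5}$$

This is the first claim. It gives $\kappa^2\|D\|^2/4\le\int\|P^\perp D\|^2\le q(D)^2/\kappa^2$, which is the second.

2. Write $\tilde P^\perp=P^\perp+\Delta$. Then $\tilde P^\perp D=P^\perp D+\Delta D$, and the second difference equals $\Delta DP^\perp+P^\perp D\Delta+\Delta D\Delta$. Apply (2) and part 1. For $d=\kappa/10$, the new variation is at least $(0.78/1.2)\kappa$.

3. Let $P'$ be the projector for $A\Lambda$, and let $D'=ADA^\top$. We have $P'^\perp A=P'^\perp AP^\perp$ and $P^\perp A^{-1}=P^\perp A^{-1}P'^\perp$. Therefore $\|P'^\perp D'\|\le4\|P^\perp D\|$ and $\|P^\perp DP^\perp\|\le4\|P'^\perp D'P'^\perp\|$. ∎

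### A.2 The Examples of Section 2.3

*Example 1.* By Lipschitz continuity, each $s_j$ can move within an interval of length $c\sigma$ while the smallest singular value stays above $\sigma/2$. Given $D$, choose $s_j$ in its interval so that $\|P^\perp(s_j)DP^\perp(s_j)\|\lesssim q(D)/\sqrt\sigma$.

Let $B=[L(s_1),L(s_2),L(s_3)]$, and let $B_1,B_2,B_3$ be the row blocks of $B^\dagger=(B^\top B)^{-1}B^\top$. Put $W_j=L(s_j)B_j$ and $W_0=I-BB^\dagger$. These four matrices sum to $I$ and have operator norm $\lesssim1/\sigma$. They satisfy $W_j=W_jP^\perp(s_k)$ for $k\ne j$. For each pair $(i,j)$ there is a $k\in\{1,2,3\}$ different from both, so $\|W_iDW_j^\top\|\lesssim\sigma^{-5/2}q(D)$. Summing gives $\|D\|\lesssim\sigma^{-5/2}q(D)$.

*Example 2.* The bound $\kappa\le2\theta$ follows from (5) with $u=u_1$. For the lower bound, let $W$ project onto the orthogonal complement of all $u_j$ and $v_j$, and put $\nu_j=v_j-\theta s^ju_j$. Then $P^\perp=W+\sum_j\nu_j\nu_j^\top/\|\nu_j\|^2$ with $1\le\|\nu_j\|^2\le2$. So $q(D)$ bounds, up to constants, the $L^2[0,1]$ norms of $WDW$, of $WD\nu_j$, and of

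$$\nu_j^\top D\nu_k=v_j^\top Dv_k-\theta s^ju_j^\top Dv_k-\theta s^kv_j^\top Du_k+\theta^2s^{j+k}u_j^\top Du_k .$$

These are polynomials of degree at most $2r$, so $q(D)$ also bounds their coefficients. The four powers of $s$ are distinct if $j\ne k$, and the two middle terms are equal if $j=k$. Hence the blocks of $D$ with zero, one and two $u$-indices are $\lesssim q(D)$, $q(D)/\theta$ and $q(D)/\theta^2$, respectively. In $WD$ and $\nu_j^\top D$, blocks of the last kind appear only multiplied by $\theta$. Thus $\|P^\perp(s)D\|\lesssim q(D)/\theta$.

*Example 3.* The first claim follows from (5). For the second, take a skew-symmetric $Z\ne0$ and put $D=AZB^\top+BZ^\top A^\top$. Then $D=L(s)ZB^\top+BZ^\top L(s)^\top$ for all $s$. So $q(D)=0$, while $P^\perp D=P^\perp BZ^\top L^\top\ne0$.

## B Proof of Asymptotic Results

We write $L_t=L(S_t)$ and $P_t=P(S_t)$. The $L^p$ norm of a random variable is $\|\cdot\|_p$.

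### B.1 Auxiliary Lemmas

**Lemma 2.**

1. *If $g_t$ is a centered scalar function of $(F_t,e_t)$ and $p\in\{2,4\}$, then $\|\sum_tg_t\|_p^2\lesssim\sum_t\|g_t\|_p^2$.*
2. *For symmetric $G$, $\operatorname{Var}(Y_t^\top GY_t)\lesssim\operatorname{tr}\big(G\Sigma(S_t)G\Sigma(S_t)\big)$.*

*Proof.* 1. Let $\mathcal F_t$ be generated by $(F_u,e_u)_{u\le t}$, and let it be trivial for $t\le0$. Set $\rho(0)=1$. On functions of $(F_t,e_t)$, the map $g\mapsto\mathbb E[g|\mathcal F_{t-k}]-\mathbb Eg$ has norm at most $\rho(k)$ in $L^2$ and at most $2$ in $L^\infty$. By the Riesz–Thorin theorem, its norm in $L^p$ is $\lesssim\rho(k)^{1/2}$.

Write $g_t=\sum_{k\ge0}d_{t,k}$, where $d_{t,k}=\mathbb E[g_t|\mathcal F_{t-k}]-\mathbb E[g_t|\mathcal F_{t-k-1}]$. For fixed $k$ these are martingale differences with $\|d_{t,k}\|_p\lesssim\rho(k)^{1/2}\|g_t\|_p$. Burkholder's inequality gives $\|\sum_td_{t,k}\|_p\lesssim\rho(k)^{1/2}(\sum_t\|g_t\|_p^2)^{1/2}$. Sum over $k$.

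2. Assumption 3.3 with $G=aa^\top$ gives $\|a^\top\eta_t\|_4^2\lesssim a^\top\Psi a$. Expand

$$Y_t^\top GY_t=F_t^\top L_t^\top GL_tF_t+2F_t^\top L_t^\top G\eta_t+\eta_t^\top G\eta_t .$$

Up to constants, the three variances are at most $\|L_t^\top GL_t\|^2$, $2\|\Psi^{1/2}GL_t\|^2$ and $\|\Psi^{1/2}G\Psi^{1/2}\|^2$. These add up to the stated trace. ∎

For $p=2$, part 1 extends to vectors by summing over coordinates.

**Lemma 3.** *Consider polynomial weights for a block of at least $T/5$ dates and an interval of length $h\ge(2\ell+1)T^{-1/2}$.*

1. *At most $MTh$ weights are nonzero, $|w_t(s)|\lesssim1/(Th)$ and $\sum_tw_t(s)=1$. If $f$ has $\beta$-Hölder norm $\lesssim1$, then $|\sum_tw_t(s)f(S_t)-f(s)|\lesssim h^\beta$.*
2. *Let $\xi(s)=\|\hat\Sigma(s)-\Sigma(s)\|$. For each interval $I$ of the initial step, $\mathbb E\sup_{s\in I}\xi(s)^4\lesssim\varepsilon_T^4$.*

*Proof.* 1. Rescale the interval to $[0,1]$ and cut it into $2\ell+1$ equal pieces. The $\ell+1$ odd-numbered pieces are separated, and each contains $\gtrsim Th$ design points. Given a polynomial $p$ of degree $\ell$, interpolate it at the design point with the smallest $|p|$ in each of these pieces. This shows that the sum of $p^2$ over the design points is at least $cTh$ times the squared norm of its coefficients. So the Gram matrix of the fit is $\succeq cTh\,I$, which bounds the weights. The fit reproduces polynomials of degree $\ell$, and Taylor's formula gives the last claim.

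2. Here $h^\beta\asymp(Th)^{-1/2}\asymp\varepsilon_T$. The functions $\Lambda_i^\top\Lambda_j$ have bounded Hölder norm, so each entry of $\hat\Sigma(s)$ has bias $\lesssim\varepsilon_T/N$. By Lemma 2, each centered entry has $L^4$ norm $\lesssim\varepsilon_T/N$. Minkowski's inequality for the sum of the squared entries gives $\mathbb E\|\hat\Sigma(s)-\mathbb E\hat\Sigma(s)\|^4\lesssim\varepsilon_T^4$. On $I$, the matrix $\hat\Sigma-\mathbb E\hat\Sigma$ is a polynomial of degree $\ell$. Its supremum is therefore at most a constant times its largest norm at $\ell+1$ equally spaced points. ∎

The next lemma is a variant of the curvature argument of Vu and Lei (2013).

**Lemma 4.** *Fix $s$. Let $\tilde P$ project onto the eigenvectors of the $r$ largest eigenvalues of $LL^\top+\Xi+E$, where $\Xi$ and $E$ are symmetric and $\|E\|_{\rm op}\le1/(4M)$. Then*

$$\|\tilde P-P\|\le4M\big(\|\Xi\|+2\|P^\perp EP\|\big).$$

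*Proof.* Let $\delta=\|\tilde P-P\|$. We have

$$\tilde P-P=P^\perp\tilde PP+P\tilde PP^\perp+P^\perp\tilde PP^\perp-P\tilde P^\perp P .$$

The last two matrices are positive semidefinite with trace $\delta^2/2$. Use $LL^\top\succeq P/M$ and then the optimality of $\tilde P$:

$$\frac{\delta^2}{2M}\le\operatorname{tr}\big(LL^\top(P-\tilde P)\big)\le\operatorname{tr}\big((\Xi+E)(\tilde P-P)\big)\le\|\Xi\|\delta+2\|P^\perp EP\|\delta+\|E\|_{\rm op}\delta^2 .$$

Rearranging gives the claim. ∎

### B.2 Proof of the Upper Bound

The following lemma is the main step. Bounding the variance separately in each of the $N-r$ directions would give $N\omega^2/(\kappa^2n)$. The lemma replaces $N\omega^2$ by $\omega$.

**Lemma 5.** *Let $J$ be a block of $n\ge T^{3/4}$ dates, and let $\operatorname{av}$ denote the average over $t\in J$. Let $\tilde P(\cdot)$ be a nonrandom family of rank-$r$ projectors. Put $\tilde P_t=\tilde P(S_t)$ and $\delta_t=\|\tilde P_t-P_t\|$. Suppose that $\omega\ge T^{-1/2}$ and that, for a state $s$ and a constant $A\ge1$,*

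$$\|\tilde P(s)-P(s)\|\le A\omega,\qquad \operatorname{av}\delta_t^4\le(A\omega)^4,\qquad \max_{t\in J}\delta_t^2\le A^2\omega .$$

*If $\kappa/\omega$ exceeds a constant depending on $(A,r,\beta,M)$, then problem (3) for $J$ and $\tilde P$ has a unique solution $\hat\Psi$, and*

$$\mathbb E\|\tilde P^\perp(s)(\hat\Psi-\Psi)\tilde P(s)\|^2\lesssim\frac{\operatorname{av}\delta_t^4}{\kappa^2}+\frac{\omega}{\kappa^2n}.$$

*The implied constant depends only on $(A,r,\beta,M)$.*

*Proof.* For arrays $G=(G_t)_{t\in J}$ of symmetric matrices, let $\langle G,G'\rangle_J=\operatorname{av}\operatorname{tr}(G_tG_t')$, with norm $\|\cdot\|_J$. Define the linear map $\mathcal AD=(\tilde P_t^\perp D\tilde P_t^\perp)_{t\in J}$.

*Step 1: conditioning.* Partition $[0,1]$ into intervals with lengths between $T^{-1/2}$ and $2T^{-1/2}$. If $x$ and $S_t$ lie in the same interval, then $\|\tilde P_t-P(x)\|\le d_t:=\delta_t+CT^{-1/2}$. Lemma 1.2 and Assumption 1 give

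$$q(D)^2\le M\operatorname{av}\Big[\Big(\|\tilde P_t^\perp D\tilde P_t^\perp\|+2\Big(\frac{d_t}\kappa+\frac{d_t^2}{\kappa^2}\Big)q(D)\Big)^2\Big].$$

Since $\operatorname{av}d_t^4\lesssim\omega^4$, we obtain $q(D)\le2\sqrt M\|\mathcal AD\|_J$ once $\kappa/\omega$ is large. By Lemma 1, $\mathcal A$ is injective and

$$\|\tilde P^\perp(s)D\|\lesssim\frac{\|\mathcal AD\|_J}\kappa,\qquad \|\tilde P_t^\perp D\|\lesssim\Big(1+\frac{\delta_t}\kappa\Big)\frac{\|\mathcal AD\|_J}\kappa. \tag{6}$$

For the matrix $D_u$ in (5), we get $\kappa^2\le q(D_u)^2\le16M\operatorname{av}\|\tilde P_t^\perp u\|^2$. Therefore

$$\operatorname{av}\tilde P_t^\perp\succeq c\kappa^2I. \tag{7}$$

*Step 2: bias.* The array $\mathcal A\hat\Psi$ is the orthogonal projection of $(\tilde P_t^\perp Y_tY_t^\top\tilde P_t^\perp)_t$ onto the range of $\mathcal A$. So $\mathcal A(\mathbb E\hat\Psi-\Psi)$ is the projection of $(\tilde P_t^\perp L_tL_t^\top\tilde P_t^\perp)_t$. Since $\|\tilde P_t^\perp L_t\|\lesssim\delta_t$, its squared norm is $\lesssim\operatorname{av}\delta_t^4$. By (6), the squared bias is $\lesssim\operatorname{av}\delta_t^4/\kappa^2$.

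*Step 3: a formula for the variance.* Fix a unit vector $u$ in the range of $\tilde P(s)$, and let $a$ be a unit vector in the range of $\tilde P^\perp(s)$. By (6), there is a unique $G^a$ in the range of $\mathcal A$ with

$$\langle G^a,\mathcal AD\rangle_J=a^\top Du\ \text{ for all symmetric }D,\qquad \|G^a\|_J\lesssim1/\kappa .$$

The normal equations give $a^\top\hat\Psi u=\operatorname{av}Y_t^\top G_t^aY_t$.

Let $\Omega_t=\tilde P_t^\perp\Sigma(S_t)\tilde P_t^\perp$. Then $\operatorname{tr}\Omega_t\lesssim1$ and $\|\Omega_t\|_{\rm op}\lesssim\omega+\delta_t^2\lesssim\omega$. Define the seminorm

$$|G|_\Omega^2=\operatorname{av}\|\Omega_t^{1/2}G_t\Omega_t^{1/2}\|^2\lesssim\omega^2\|G\|_J^2 .$$

By Lemma 2, $\operatorname{Var}(a^\top\hat\Psi u)\lesssim|G^a|_\Omega^2/n$. It remains to show that

$$\sum_a|G^a|_\Omega^2\lesssim\omega/\kappa^2 \tag{8}$$

for one orthonormal basis of the range of $\tilde P^\perp(s)$. Summing over $r$ orthonormal vectors $u$ then completes the proof.

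*Step 4: directions visited by the loadings.* Let $s_j=j\kappa$ for $0\le j\le1/\kappa$. Let $\mathcal N$ consist of the vectors in the range of $\tilde P^\perp(s)$ that every $P(s_j)$ maps to zero. Its orthogonal complement within that range has dimension at most $2r/\kappa$. A basis of this complement contributes $\lesssim\kappa^{-1}\omega^2\kappa^{-2}\le\omega/\kappa^2$ to (8).

*Step 5: the remaining directions.* Let $a$ run through an orthonormal basis of $\mathcal N$. With $s_j$ the grid point nearest to $S_t$,

$$\sum_a\|\tilde P_ta\|^2\le\|\tilde P_t-P(s_j)\|^2\lesssim(\delta_t+\kappa)^2. \tag{9}$$

Put $v=(\operatorname{av}\tilde P_t^\perp)^{-1}u$ and $z_t=\tilde P_t^\perp v$. Then $\operatorname{av}z_t=u$, and (7) gives $\operatorname{av}\|z_t\|^2=u^\top v\lesssim\kappa^{-2}$. We approximate $G^a$ by $\bar G^a=\mathcal A\big((av^\top+va^\top)/2\big)$. First,

$$\sum_a|\bar G^a|_\Omega^2\le\operatorname{av}\Big[\sum_a(a^\top\Omega_ta)\,(z_t^\top\Omega_tz_t)\Big]\lesssim\frac\omega{\kappa^2}.$$

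Second, for symmetric $D$,

$$\langle G^a-\bar G^a,\mathcal AD\rangle_J=a^\top Du-\operatorname{av}\big[a^\top\tilde P_t^\perp Dz_t\big]=\operatorname{av}\big[a^\top\tilde P_tD\tilde P_t^\perp z_t\big].$$

The array $G^a-\bar G^a$ lies in the range of $\mathcal A$. So (6) and the Cauchy–Schwarz inequality give

$$\|G^a-\bar G^a\|_J^2\lesssim\kappa^{-4}\operatorname{av}\big[(1+\delta_t/\kappa)^2\|\tilde P_ta\|^2\big].$$

By (9) and $\operatorname{av}\delta_t^4\lesssim\kappa^4$, the sum of these terms over $a$ is $\lesssim\kappa^{-2}$. Hence $\sum_a|G^a-\bar G^a|_\Omega^2\lesssim\omega^2/\kappa^2$, and (8) follows. ∎

**Proof of Theorem 1.** The loss is at most $2r$. We may therefore assume $(1+2\sqrt r)\omega\le1/(4M)$. Otherwise the first case of the bound is trivial, and the second does not occur for large $C_1$.

Separating one block at a time shows that the joint law of the blocks $J_0,\dots,J_K$ is within total variation distance $KM/T$ of the product of their laws. Since $K/T\lesssim\varepsilon_T^2$, we may treat the blocks as independent.

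Define

$$\delta_k(s)=\|\hat P_k(s)-P(s)\|,\qquad b_k(s)=\|\hat P_{k-1}^\perp(s)(\hat\Psi_k-\Psi)\hat P_{k-1}(s)\| .$$

Apply Lemma 4 with $\Xi=\hat\Sigma(s)-\Sigma(s)$ and $E=\Psi-\hat\Gamma_k(s)-\hat\Gamma_k(s)^\top$, where $\hat\Gamma_0=0$. Since $\|E\|_{\rm op}\le(1+2\sqrt r)\omega$ and $P$ has rank $r$,

$$\delta_k(s)\le C_0\big(\xi(s)+\omega\big)\quad\text{for all }k\text{ and }s. \tag{10}$$

With Lemma 3, this proves the bound $\varepsilon_T^2+\omega^2$ for every $\kappa$. It remains to prove the bound $\varepsilon_T^2+\omega/(\kappa^2T)$ when $\kappa\ge C_1\omega$ and $\omega\ge\varepsilon_T$.

We have $\hat P_{k-1}^\perp E\hat P_{k-1}=\hat P_{k-1}^\perp\Psi\hat P_{k-1}-\hat\Gamma_k$. Its norm is at most $b_k(s)$, because the scaling in step 2 is the projection onto a ball that contains $\hat P_{k-1}^\perp\Psi\hat P_{k-1}$. Replacing $\hat P_{k-1}$ by $P$ on the left changes the norm by at most $2\|E\|_{\rm op}\delta_{k-1}(s)$. Lemma 4 therefore also gives

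$$\delta_k(s)\lesssim\xi(s)+\omega\,\delta_{k-1}(s)+b_k(s). \tag{11}$$

Fix $k\ge1$ and $s$, and let $\operatorname{av}$ be the average over $J_k$. Consider the event

$$\mathcal G=\Big\{\xi(s)\le\omega,\ \ \operatorname{av}\xi(S_t)^4\le\omega^4,\ \ \sup_x\xi(x)\le\sqrt\omega\Big\},$$

which depends only on block $J_0$. Markov's inequality, Lemma 3 and $\omega\ge\varepsilon_T$ give

$$\omega^2\,\mathbb P(\mathcal G^c)\lesssim\varepsilon_T^4/\omega^2+T^{1/(2\beta+1)}\varepsilon_T^4\lesssim\varepsilon_T^2 .$$

By (10), $\mathbb E[\delta_k(s)^2\mathbf 1_{\mathcal G^c}]\lesssim\varepsilon_T^2$.

On $\mathcal G$, (10) shows that $\tilde P=\hat P_{k-1}$ satisfies the conditions of Lemma 5 with $A=2C_0$. We apply that lemma conditionally on $J_0,\dots,J_{k-1}$. By considering the cases $\xi>\omega$ and $\xi\le\omega$ in (10), we see that $\delta_{k-1}^4\lesssim\xi^4+\omega^2\delta_{k-1}^2$. With $m_k=\sup_s\mathbb E\delta_k(s)^2$, it follows that

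$$\mathbb E[b_k(s)^2\mathbf 1_{\mathcal G}]\lesssim\frac{\varepsilon_T^4+\omega^2m_{k-1}}{\kappa^2}+\frac\omega{\kappa^2n_k}.$$

Combine this with (11) and $\varepsilon_T\le\kappa\le1$:

$$m_k\le C\Big(\varepsilon_T^2+\frac\omega{\kappa^2n_k}\Big)+C\frac{\omega^2}{\kappa^2}\,m_{k-1}.$$

The constant $C$ does not depend on $C_1$. Choose $C_1\ge1$ large enough for Lemma 5 and such that $C/C_1^2\le2^{-5}$. Since $n_{K-j}\gtrsim2^{-j}T$ and $2^{-5K}\le1/T$,

$$m_K\lesssim\sum_{j\ge0}2^{-5j}\Big(\varepsilon_T^2+\frac{2^j\omega}{\kappa^2T}\Big)+\frac1T\lesssim\varepsilon_T^2+\frac\omega{\kappa^2T}.$$

Finally, if $\kappa\ge\omega$, then $\min\{\omega^2,\omega/(\kappa^2T)\}\le\min\{\omega^2,1/(\omega T)\}\le T^{-2/3}$. This proves the statement for $\beta=1$. ∎

### B.3 Proof of the Lower Bounds

We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Let laws be indexed by $\sigma\in\{\pm1\}^m$, and suppose that laws whose indices differ in one coordinate have Kullback–Leibler divergence at most $1/2$. Then every estimator of $\sigma$ makes at least $m/4$ errors in expectation under some $\sigma$.

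We also use that the two divergences between $N(0,\Sigma)$ and $N(0,\Sigma')$ add up to

$$\tfrac12\operatorname{tr}\big(\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\big). \tag{12}$$

**Proof of Theorem 2.** All models below are Gaussian and serially independent.

Let $m=\lfloor1/(2\omega)\rfloor$, so that $m\asymp1/\omega$. Choose disjoint groups of units: $2r$ groups of size $\lfloor N/(4r)\rfloor$ and $m$ groups of size $\lfloor N/(2m)\rfloor$. Let $u_1,v_1,\dots,u_r,v_r$ and $z_1,\dots,z_m$ be their normalized indicator vectors, and let $\Pi$ project onto their span. Put

$$\Psi_0=\frac\omega2\Pi+\frac1N\Pi^\perp .$$

We use noise covariances $\Psi_0-D$ with $D=\Pi D\Pi$ and $\|D\|_{\rm op}\le\omega/4$. They have operator norm at most $\omega$, they are $\succeq(\omega/4)I$ on the range of $\Pi$, and they give $\mathbb E[e_{it}^2]\le3$.

The loadings are those of Example 2, with only the first column $\lambda$ of $L^\theta$ modified. Write $u=u_1$, $v=v_1$ and $a_\sigma=\gamma\sum_k\sigma_kz_k$, where $\gamma\sqrt m\le1$. The entries of $\sqrt Nu_j$ and $\sqrt Nv_j$ are at most $\sqrt{8r}$. Those of $\sqrt Na_\sigma$ are at most $2\gamma\sqrt m$ in absolute value. These bounds give Assumption 2 in each construction below.

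Suppose that $\lambda(s)=u+\theta sv+a_\sigma$ at the target state. The columns of $L(s)$ are orthogonal, so $z_k^\top P(s)u=\gamma\sigma_k/\|\lambda(s)\|^2$, with $\|\lambda(s)\|^2\le3$. Estimate $\sigma_k$ by the sign of $z_k^\top\tilde Pu$. If the divergence condition of Assouad's lemma holds, then

$$\max_\sigma\mathbb E\|\tilde P-P(s)\|^2\ge m\gamma^2/36. \tag{13}$$

*(a) The term $\varepsilon_T^2$.* Take $\theta=1$, $\Psi=\Psi_0$ and $h=T^{-1/(2\beta+1)}$. Let $f$ be a smooth function supported in $[-1,1]$ with $0\le f\le f(0)=1$. Set

$$\lambda_\sigma(x)=u+xv+f\Big(\frac{x-s}h\Big)a_\sigma,\qquad \gamma\sqrt m=c_2h^\beta .$$

For small $c_2$, Lemma 1.2 and Example 2 show that the variation is bounded below by a positive constant. We take $\kappa_0$ no larger than this constant. Revealing the factors can only increase the divergence. So for neighboring $\sigma$ it is at most

$$\frac{4\gamma^2}\omega\sum_tf\Big(\frac{S_t-s}h\Big)^2\lesssim Th\,m\gamma^2=c_2^2 .$$

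For small $c_2$, (13) gives the lower bound $c\,\varepsilon_T^2$.

*(b) The term $\min\{\omega^2,\omega/(\underline\kappa^2T)\}$, for $\underline\kappa>0$.* Set

$$\lambda_\sigma(x)=u+\theta xv+a_\sigma,\qquad \Psi_\sigma=\Psi_0-\big(ua_\sigma^\top+a_\sigma u^\top+a_\sigma a_\sigma^\top\big),$$

$$\gamma=\min\Big\{\frac\omega{8\sqrt m},\ \frac\omega{12\theta\sqrt T}\Big\}.$$

The change in $\Psi$ has operator norm at most $\omega/4$. The loading matrix equals $(I+a_\sigma u^\top)L^\theta$, so Lemma 1.3 gives $\kappa\gtrsim\theta$. Choose $\theta=C\underline\kappa$ so that $\kappa\ge\underline\kappa$, and reduce $\kappa_0$ so that $\theta\le1$.

In $\Sigma_\sigma(x)$, the only term that depends on $\sigma$ is $\theta x(va_\sigma^\top+a_\sigma v^\top)$. For neighboring $\sigma$, the difference has squared norm at most $8\gamma^2\theta^2$. By (12), the divergence is at most $64T\gamma^2\theta^2/\omega^2\le1/2$. Then (13) gives the lower bound $c\min\{\omega^2,\omega/(\theta^2T)\}$.

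*(c) The term $\omega^2$ below the threshold.* Let $\alpha=\omega/8$, $\theta=\alpha/4$ and $g(x)=(1-x/2)^{-1/2}$. Consider

$$\lambda(x)=g(x)(u+\theta xv),\qquad \lambda'(x)=g(x)\big(u+(\alpha-\theta x)v\big).$$

Since $g(x)^2(\alpha-2\theta x)=\alpha$,

$$\lambda'(x)\lambda'(x)^\top-\lambda(x)\lambda(x)^\top=\alpha(uv^\top+vu^\top)+\alpha^2vv^\top=:D .$$

The matrix $D$ does not depend on $x$, and $\|D\|_{\rm op}\le\omega/4$. So the models $(\lambda,\Psi_0)$ and $(\lambda',\Psi_0-D)$ have the same distribution.

The first model has the loading spaces of $L^\theta$. The second has their images under the linear map that sends $u$ to $u+\alpha v$ and $v$ to $-v$, and fixes their orthogonal complement. By Example 2 and Lemma 1.3, both have $\kappa\ge c_1\omega$ for some $c_1>0$. The angle between $\lambda(s)$ and $\lambda'(s)$ is

$$\arctan(\alpha-\theta s)-\arctan(\theta s)\gtrsim\omega .$$

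Hence every estimator has squared risk $\gtrsim\omega^2$ under one of the two models.

Taking the largest of the applicable bounds proves the theorem. ∎

**Proof of Proposition 1.** Both $q(D)$ and $\sup_s\|P^\perp(s)D\|$ are seminorms on a finite-dimensional space. Since $\kappa=0$, there is a symmetric $D$ with $q(D)=0$ and $P^\perp(s)D\ne0$ for some $s$. By continuity, $P^\perp DP^\perp=0$ at every state.

The function $B=(I-P/2)DL(L^\top L)^{-1}$ is $\beta$-Hölder. It satisfies $P^\perp(s)B(s)\ne0$ and

$$LB^\top+BL^\top=D-P^\perp DP^\perp=D .$$

For a small number $\zeta>0$, consider the model $(L+\zeta B,\ \Psi-\zeta D)$. Its second moment matrix is $\Sigma+\zeta^2BB^\top$, and its projector at $s$ differs from $P(s)$ by at least a multiple of $\zeta$. By (12), its divergence from the fixed model is $O(T\zeta^4)$. Take $\zeta$ to be a small multiple of $T^{-1/4}$ and apply Assouad's lemma with $m=1$. ∎

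### B.4 Proof of the Limiting Distribution

**Proof of Theorem 3.** Write $w_t=w_t(s)$, $L=L(s)$ and $L^\dagger=(L^\top L)^{-1}L^\top$. Since $R\ge\varepsilon_T^2\ge1/T$, the rate conditions imply $Th^{2\beta+1}\to0$ and $T^{-1/2}\le\sqrt R=o(\kappa^2)$.

*Step 1: the correction term.* By Theorem 1, $T^{-1}\sum_t\|\hat P(S_t)-P_t\|^2=O_p(R)$. Assumption 1, the Lipschitz continuity of $P$ and Lemma 1.1 give

$$\frac1T\sum_tP_t^\perp\succeq\Big(\frac{\kappa^2}{4M}-CT^{-1/2}\Big)I .$$

Hence $Q=T^{-1}\sum_t\hat P^\perp(S_t)$ satisfies $\|Q^{-1}\|_{\rm op}=O_p(\kappa^{-2})$. With $V_t=Y_tX_{it}-\psi_i$,

$$Q(\hat\psi_i-\psi_i)=\frac1T\sum_tP_t^\perp V_t+\frac1T\sum_t\big(P_t-\hat P(S_t)\big)V_t .$$

We have $\mathbb E\|V_t\|^2\lesssim1$ and $\mathbb EV_t=L_t\Lambda_i(S_t)$, which $P_t^\perp$ maps to zero. So the first sum is $O_p(T^{-1/2})$ by Lemma 2. The second is $O_p(\sqrt R)$ by the Cauchy–Schwarz inequality. Thus

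$$\|\hat\psi_i-\psi_i\|=O_p(\sqrt R/\kappa^2)=o_p\big((Th)^{-1/2}\big).$$

*Step 2: linearization.* Since the weights sum to one,

$$\hat\Lambda_i(s)-H\Lambda_i(s)=\hat U^\top\Big[\sum_tw_t(Y_te_{it}-\psi_i)+\sum_tw_tY_tF_t^\top\big(\Lambda_i(S_t)-\Lambda_i(s)\big)-(\hat\psi_i-\psi_i)\Big].$$

By Lemmas 2 and 3, the first sum is centered and $O_p((Th)^{-1/2})$. The second has mean $\sum_tw_tL_t(\Lambda_i(S_t)-\Lambda_i(s))=O(h^\beta)$ and fluctuation $O_p(h(Th)^{-1/2})$. It is therefore $o_p((Th)^{-1/2})$.

The same lemmas give $H=\hat U^\top L+o_p(1)$. Since $\|\hat P(s)-P(s)\|=o_p(1)$, we have $H^{-1}=O_p(1)$ and $\hat U^\top=\hat U^\top LL^\dagger+o_p(1)$. So $\|H^{-1}\hat U^\top-L^\dagger\|=o_p(1)$.

Moreover, $L^\dagger Y_t=\bar F_t+L^\dagger(L_t-L)F_t$. As $F_te_{it}$ is centered, the last term contributes $O_p(h(Th)^{-1/2})$. We conclude that

$$\sqrt{Th}\big(H^{-1}\hat\Lambda_i(s)-\Lambda_i(s)\big)=\sqrt{Th}\sum_tw_t\big(\bar F_te_{it}-\mathbb E[\bar F_te_{it}]\big)+o_p(1).$$

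*Step 3: central limit theorem.* For a unit vector $a$, let

$$g_t=\sqrt{Th}\,w_t\,a^\top\Phi_i^{-1/2}\big(\bar F_te_{it}-\mathbb E[\bar F_te_{it}]\big).$$

The sum of the $g_t$ has variance one. It runs over the $n\asymp Th$ dates with $S_t$ in the smoothing interval, and $\|g_t\|_4\lesssim n^{-1/2}$.

Split these dates, in time order, into $O(n^{1/4})$ long groups of at most $\lceil n^{3/4}\rceil$ dates, separated by short groups of $\lceil n^{1/2}\rceil$ dates. By Lemma 2, the sum over the short groups has variance $O(n^{-1/4})$.

Since $\rho$ is nonincreasing, Assumption 4 gives $\rho(k)\le M^2/k^2$. So the maximal correlation across a short group is $O(1/n)$. Replacing the sums over the long groups by independent copies therefore changes the characteristic function and the variance of their total by $O(n^{-3/4})$. By Lemma 2, the fourth moments of these sums add up to $O(n^{-1/4})$. Lyapunov's theorem and the Cramér–Wold device give the normal limit.

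Finally, Assumption 3.3 gives $\mathbb E\|L^\dagger\eta_t\|^4\lesssim\|\Psi\|_{\rm op}^2$. If $\|\Psi\|_{\rm op}\to0$, Lemma 2 shows that replacing $\bar F_t$ by $F_t$ changes $\Phi_i$ by $o(1)$. ∎
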